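\documentclass{amsart}
\usepackage{amssymb,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mom}[1]{\left\llbracket #1\right\rrbracket}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\tr}{tr}

\title[Sparsity patterns of any shape]{Recovering block sparsity patterns of any shape in Gaussian 3-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brooksbank, Kassabov and Wilson detect a sparsity pattern hidden by basis changes when the pattern is cut out by linear equations. We show that for $n\times n\times n$ tensors with independent centered Gaussian entries, no such equations are needed. Every pattern with boundedly many blocks of linear size, and with no empty or repeated slice, has its decompositions recovered from a single tensor in polynomial time. The error is $O(n^{-1/2})$ at every fixed level of Gaussian noise, and the exponent in the running time depends on the pattern and the noise. If noise is added before the basis changes, these may be arbitrary invertible matrices. Without noise we require them to be well conditioned, and then obtain any desired precision. For orthogonal basis changes we also approximate every Jordan measurable pattern, including thickened surfaces of any shape.
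\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma$ be a real 3-tensor, read as a trilinear form on modes $U_1=U_2=U_3=\R^n$. In the language of Brooksbank, Kassabov and Wilson~\cite{BKW}, decompositions $U_a=U_{a1}\oplus\cdots\oplus U_{ak_a}$ \emph{exhibit} the \emph{sparsity pattern} $\Delta\subseteq[k_1]\times[k_2]\times[k_3]$ if
\[
(i,j,k)\notin\Delta\quad\Longrightarrow\quad
\langle\Gamma\mid U_{1i},U_{2j},U_{3k}\rangle=0 .
\]
The task is to find such decompositions when $\Gamma$ is recorded in unrelated bases.

The chiseling algorithm of~\cite{BKW} treats patterns defined by equations $\sum_a\mathcal C_{ja}\delta_a(i_a)=0$, which force the tensor to have derivations. That paper sets general patterns aside as impracticable, and its theorems concern exact data. (See~\cite{Van} for a further numerical development.) This leaves open which patterns can be found efficiently, and how much noise they withstand.

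We study these questions for random tensors. Fill the blocks in $\Delta$ with independent standard Gaussians, add independent Gaussian noise of variance $\sigma^2$ to every entry, and change basis in each mode. The algorithm sees only the resulting tensor.

\subsection*{Block decompositions}
Suppose that each summand has dimension at least a fixed fraction of $n$, and that $\Delta$ has no empty or repeated slice. Its shape is otherwise arbitrary, and is not supplied to the algorithm. We prove the following.
\begin{itemize}
\item For every fixed $\sigma>0$ and arbitrary invertible basis changes, the hidden decompositions can be recovered with error $O(n^{-1/2})$. The time is polynomial in $n$ and in the logarithm of the condition numbers (Theorems~\ref{thm:block} and~\ref{thm:GL}).
\item For $\sigma=0$ and well conditioned basis changes, we find $\Delta$ in polynomial time, together with decompositions exhibiting it to any precision (Theorem~\ref{thm:exact}).
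\end{itemize}
The theorems allow a different variance in each block. With only one block this is the tensor normal model, whose Kronecker product covariance can be estimated by maximum likelihood~\cite{FORW,HC}. Zhen and Zwiernik~\cite{ZZ} treat a Kronecker product plus a scalar matrix. Over finite fields, the planting of a single zero block is studied in~\cite{LQTZ}.

\subsection*{Continuous decompositions}
The surfaces detected by chisels have the additive form $\delta_1(x)+\delta_2(y)+\delta_3(z)=0$. For orthogonal basis changes we allow any assignment of variances in $[0,1]$ to the individual entries. We find decompositions into boundedly many summands that approximate it to any fixed accuracy, in a norm of cut type (Theorem~\ref{thm:cont}). Consequently every Jordan measurable region, such as a neighborhood of fixed thickness of a surface, can be approximately recovered at every fixed noise level (Corollary~\ref{cor:region}).

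\subsection*{Features of our approach}
We regard the square $\rho=\Gamma\Gamma^\top$ as a 3-tensor whose modes are spaces of matrices, of dimension $N=n^2$. The same rearrangement is used in~\cite{ZZ}. The pattern is encoded in the mean $\Sigma$ of $\rho$, which has Frobenius norm of order $N^{3/4}$, while the entries of $\rho-\Sigma$ have order one. Thus a pattern with blocks of linear size lies, up to a constant, at the computational threshold of tensor PCA. The constant may be very small, so no logarithmic factor can be lost.

For tensor PCA this regime is reached by the hierarchies of~\cite{WEM,Has}, with the sharp analysis of~\cite{KX}, and by the algorithm of~\cite{Li}. Those results assume independent noise entries. Here the $N^3$ entries of the noise are built from only $N^{3/2}$ random variables, and their law depends on the signal. We use a matrix modeled on those hierarchies and on the symmetric extensions of~\cite{DPS}. Our main estimate (Theorem~\ref{thm:lift}) exploits the product structure of the noise through an inequality of Haagerup and Thorbj{\o}rnsen~\cite{HT}.

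The exponents in our running times are large, and Section~\ref{sec:cost} gives evidence that they must grow with the noise. Where chiseling applies it is much faster, and it needs neither random entries nor large blocks.

\subsection*{Outline of paper}
Section~\ref{sec:profiles} fixes the model and the Gaussian tools. Section~\ref{sec:lifts} introduces lifts and proves the main estimate, and Section~\ref{sec:square} turns it into an algorithm. Sections~\ref{sec:block} and~\ref{sec:cont} recover block and continuous decompositions. Section~\ref{sec:cost} examines the dependence on the noise.

\section{Profiles}\label{sec:profiles}

\subsection{The model}
For $a\in[3]$ fix a partition $[n]=I_{a1}\sqcup\cdots\sqcup I_{ak_a}$, and let $D_{ai}$ be the coordinate projection onto $I_{ai}$. A \emph{profile} is a function $w:[k_1]\times[k_2]\times[k_3]\to[0,1]$. Let $S$ have independent centered Gaussian entries, of variance $w(i,j,k)$ on $I_{1i}\times I_{2j}\times I_{3k}$. For invertible matrices $A_a$ chosen independently of $S$, we observe $\Gamma=S^A$, where
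\[
\langle S^A\mid u_1,u_2,u_3\rangle=\langle S\mid A_1u_1,A_2u_2,A_3u_3\rangle .
\]
The hidden summand $U_{ai}$ is the image of $E_{ai}=A_a^{-1}D_{ai}A_a$. The covariance of $\Gamma$ is
\begin{equation}\label{eq:cov}
\Sigma=\sum_{i,j,k}w(i,j,k)\,B_{1i}\otimes B_{2j}\otimes B_{3k},
\qquad B_{ai}=A_a^\top D_{ai}A_a .
\end{equation}
After scaling, a pattern $\Delta$ with noise level $\sigma$ has profile $(1_\Delta+\sigma^2)/(1+\sigma^2)$.

A \emph{slice} of $w$ is obtained by fixing one argument. A zero slice only gives $\Gamma$ a radical. Two proportional parallel slices cannot be told apart, since rescaling one of them merges the two blocks. We exclude these cases quantitatively.

\begin{defn}
The model is \emph{$\gamma$-regular} if
\begin{enumerate}
\item every part $I_{ai}$ has at least $\gamma n$ elements;
\item all slices of $w$ are nonzero, and any two parallel slices make an angle of at least $\gamma$;
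\item all nonzero values of $w$, and all nonzero singular values of its three flattenings, are at least $\gamma$.
\end{enumerate}
\end{defn}

If $\Delta$ has no empty slice and no two equal parallel slices, then for every $\sigma\ge0$ its profile satisfies (2) and (3) with some $\gamma>0$.

\begin{ex}\label{ex:latin}
Let $\Delta\subset[k]^3$ be a Latin square with $k\ge2$, let the parts have equal size, and let the $A_a$ be orthogonal. Suppose that $\sum_a\mathcal C_{ja}\delta_a(i_a)=0$ on $\Delta$. Summing over the triples with a given $i_a$ shows that $\mathcal C_{ja}\delta_a(i_a)$ is constant. So the only chisel pattern containing $\Delta$ is the full cube. Moreover, tracing out any mode of $\Sigma$ leaves a scalar matrix, so the expected Gram matrices of the flattenings say nothing about the decompositions. Our theorems still apply.
\end{ex}

\subsection{Notational convention}
Let $\M=\R^{n\times n}$, with inner product $\langle X,Y\rangle=\tr(X^\top Y)/n$ and norm $|X|$. We use the same notation on tensor powers of $\M$. The operator norm is $\|\cdot\|$, and the unnormalized Frobenius norm is $\|\cdot\|_F$.

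An operator $F$ on $(\R^n)^{\otimes3}$ is an element of $\M^{\otimes3}$, and $|F|\le\|F\|$. Put
\[
F(X,Y,Z)=\langle F,X\otimes Y\otimes Z\rangle,\qquad
\|F\|_\square=\max_{|X|=|Y|=|Z|=1}F(X,Y,Z).
\]
The partial evaluation $F(\cdot,Y,Z)\in\M$ is defined by $\langle F(\cdot,Y,Z),X\rangle=F(X,Y,Z)$.

Call $\Sigma$ \emph{admissible} if $0\preceq\Sigma\preceq I$ and $\Sigma$ is a linear combination of tensor products of three symmetric matrices. The covariance~\eqref{eq:cov} is admissible when all $\|A_a\|\le1$. Until the end of Section~\ref{sec:square}, $\Gamma$ is any centered Gaussian tensor with admissible covariance $\Sigma$. We write $\rho=\Gamma\Gamma^\top$, so that $\E\rho=\Sigma$, and $\Gamma_k$ for the matrix $(\Gamma_{ijk})_{i,j}$.

The letters $c,C$ denote positive constants. They are absolute up to and including Theorem~\ref{thm:span}. Afterwards they may depend on the fixed parameters, and $n$ is assumed large. Running times count operations on real numbers, with spectral decompositions charged at cubic cost.

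\subsection{Gaussian tools}
For a random element $M$ of a normed space, put $\mom M=(\E\|M\|^n)^{1/n}$. By Markov's inequality, $\|M\|\le e\mom M$ with probability at least $1-e^{-n}$.

A family of matrices $(a_k)$ can be arranged as a block column $\sum e_k\otimes a_k$ or a block row $\sum e_k^\top\otimes a_k$. Making this choice for each index gives four \emph{arrangements} of a family $(a_{kl})$.

\begin{lem}\label{lem:HT}
Let $g_k,g'_l$, for $k,l\in[n]$, be independent $n\times n$ matrices with independent standard Gaussian entries. For deterministic matrices with at most $e^{O(n)}$ rows and columns,
\[
\mom{\textstyle\sum_k g_k\otimes a_k}\le C\sqrt n\,s_1,\qquad
\mom{\textstyle\sum_{k,l}g_k\otimes g'_l\otimes a_{kl}}\le Cn\,s_2,
\]
where $s_1$ and $s_2$ are the largest norms of arrangements of $(a_k)$ and $(a_{kl})$.
\end{lem}

\begin{proof}
The Haagerup--Thorbj{\o}rnsen inequality, in the form~\cite[Corollary 4.5]{Pis}, states that $\E\|\sum g_k\otimes a_k\|\le C(\sqrt n+\sqrt{\log d})s_1$ for complex Gaussian $g_k$ and $d\times d$ matrices $a_k$. Jensen's inequality gives the real case, and padding with zeros gives the rectangular case. The norm is an $s_1$-Lipschitz function of the Gaussian entries, so Gaussian concentration yields the first bound. For the second, apply the first conditionally on $g'$, and then apply it to each of the two resulting arrangements.
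\end{proof}

Let $\Phi$ be a multilinear function of $d$ tensors, with values in a normed space, and let $\pi$ be a set of disjoint pairs in $[d]$. For each pair, put one independent copy of $\Gamma$ in both of its positions, and take expectations. This gives a function $\Phi_\pi$ of the unpaired arguments. The \emph{Wick product} is $\wick\Phi=\sum_\pi(-1)^{|\pi|}\Phi_\pi(\Gamma,\dots,\Gamma)$. By inclusion--exclusion,
\begin{equation}\label{eq:wick}
\Phi(\Gamma,\dots,\Gamma)=\sum_\pi\wick{\Phi_\pi}.
\end{equation}
We need the following form of Gaussian decoupling.

\begin{lem}\label{lem:dec}
If $g^1,\dots,g^d$ are independent standard Gaussian tensors, then $\mom{\wick\Phi}\le d^{d/2}\mom{\Phi(g^1,\dots,g^d)}$.
\end{lem}

\begin{proof}
Take a centered Gaussian vector $(\xi^1,\dots,\xi^d)$, independent of $\Gamma$, with covariance $dI-\mathbf 1\mathbf 1^\top\otimes\Sigma\succeq0$. The tensors $g^s=(\Gamma+\xi^s)/\sqrt d$ are independent and standard. Distinct $\xi^s$ have cross-covariance $-\Sigma$, so Wick's formula gives $\wick\Phi=d^{d/2}\,\E[\Phi(g^1,\dots,g^d)\mid\Gamma]$. Now apply Jensen's inequality.
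\end{proof}

\section{Lifts}\label{sec:lifts}

We now attach to each $F\in\M^{\otimes3}$ a matrix whose singular vectors locate the directions in which $F$ is large. Define $F_{kl}:\M\to\M$ by
\[
\langle X,F_{kl}Y\rangle=F(X,Y,\sqrt n\,e_ke_l^\top).
\]
In the orthonormal basis $\{\sqrt n\,e_ie_j^\top\}$ of $\M$, we have $\rho_{kl}=n^{-3/2}\,\Gamma_k\otimes\Gamma_l$.

Let $J=e_2e_1^\top\in\R^{2\times2}$. A superscript $[t]$ means that an operator acts on factor $t$ of an $m$-fold tensor power.

\begin{defn}
The \emph{lift} of $F$ at level $m$ is the operator
\[
K_m(F)=\frac1m\sum_{t=1}^m\sum_{k,l}F_{kl}\otimes(J\otimes F_{kl}^\top)^{[t]}
\qquad\text{on }\ \M\otimes(\R^2\otimes\M)^{\otimes m}.
\]
\end{defn}

\subsection{Lifts retain structure}

\begin{prop}\label{prop:retain}
Let $F\in\M^{\otimes3}$, and let $P$ be an orthogonal projection on $\M$.
\begin{enumerate}
\item[(a)] If $|X|=|Y|=1$ and $PX=X$, then $|F(X,Y,\cdot)|^2\le2\|(P\otimes I)K_m(F)\|$.
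\item[(b)] The operator $G=\sum F_{kl}F_{kl}^\top$ has trace $|F|^2$, and $K_m(F)K_m(F)^\top\preceq|F|^2\,G\otimes I$.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), put $v=(e_1\otimes X+e_2\otimes Y)/\sqrt2$. Then
\[
\langle X\otimes v^{\otimes m},K_m(F)(Y\otimes v^{\otimes m})\rangle
=\tfrac12\sum_{k,l}\langle X,F_{kl}Y\rangle^2=\tfrac12|F(X,Y,\cdot)|^2 .
\]
For (b), the trace identity holds because the $F_{kl}$ list the coordinates of $F$ in an orthonormal basis. Factor $K_m(F)$ as the block row $(F_{kl}\otimes I)$ times a block column. That column is an average of $m$ columns, each of norm $\|G\|^{1/2}\le|F|$.
\end{proof}

\subsection{Lifts suppress noise}

\begin{thm}\label{thm:lift}
If $\Gamma$ is a centered Gaussian tensor with admissible covariance $\Sigma$, and $1\le m\le\sqrt n$, then
\[
\mom{K_m(\rho)-K_m(\Sigma)}\le\frac C{\sqrt m},\qquad
\mom{\,\|\rho-\Sigma\|_\square}\le Cn^{-1/8}.
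\]
\end{thm}

\begin{proof}
The entry of $\E[\Gamma_k\otimes\Gamma_l^\top]$ in row $(i,j')$ and column $(j,i')$ is $\Sigma_{ijk,\,i'j'l}$. By admissibility this equals $\Sigma_{ij'k,\,i'jl}$. The matrix is therefore a block of $\Sigma$ with permuted columns, and
\begin{equation}\label{eq:block}
\|\E[\Gamma_k\otimes\Gamma_l^\top]\|\le1 .
\end{equation}
Put $Q(\Gamma)=\sum_k\Gamma_k\otimes\Gamma_k^\top$. Its mean has norm at most $n$. The scalar family $a_{kl}=1_{k=l}$ has $s_2=\sqrt n$, so Lemmas~\ref{lem:HT} and~\ref{lem:dec} give
\begin{equation}\label{eq:Q}
\mom{Q(\Gamma)-\E Q(\Gamma)}\le Cn^{3/2},\qquad \mom{Q(\Gamma)}\le Cn^{3/2}.
\end{equation}

Now $n^3K_m(\rho)=\Phi(\Gamma,\Gamma,\Gamma,\Gamma)$, where
\[
\Phi(T^1,T^2,T^3,T^4)=\frac1m\sum_t\sum_{k,l}
T^1_k\otimes T^2_l\otimes\bigl(J\otimes (T^3_k)^\top\otimes (T^4_l)^\top\bigr)^{[t]} .
\]
Expand by~\eqref{eq:wick}. The term $\pi=\{12,34\}$ is $n^3K_m(\Sigma)$. We bound the nine others. When $\pi\ne\emptyset$ we treat each $t$ separately, so the factor $J$ and the identity factors can be dropped.

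\emph{Two pairs.} The terms $\{13,24\}$ and $\{14,23\}$ are sums of $n^2$ tensor products of matrices of the form~\eqref{eq:block}. Each has norm at most $n^2$.

\emph{One pair.} Up to the order of the factors, the terms $\{13\}$ and $\{24\}$ equal $\E Q\otimes(Q-\E Q)$. They contribute at most $Cn^{5/2}$ by~\eqref{eq:Q}. For $\{12\}$, $\{34\}$, $\{14\}$ and $\{23\}$, Lemma~\ref{lem:dec} leaves a sum $\sum g_k\otimes g'_l\otimes a_{kl}$ in which the matrices $a_{kl}$ together list the entries of $\Sigma$. Every arrangement has norm at most $\|\Sigma\|_F\le n^{3/2}$, so these terms also contribute at most $Cn^{5/2}$.

\emph{No pairs.} Apply Lemma~\ref{lem:dec}, and then Lemma~\ref{lem:HT} conditionally on the last two arguments. This gives $\mom{\wick\Phi}\le Cn\max_N\mom N$, where $N$ ranges over the four arrangements of
\[
\frac1m\sum_t(J\otimes h_k\otimes h'_l)^{[t]},
\]
and $h,h'$ are independent standard Gaussian tensors. After reordering factors,
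\[
N=\frac1m\sum_tN_t,\qquad N_t=J^{[t]}\otimes H_t\otimes H'_t,
\]
where $H_t$ and $H'_t$ are the chosen arrangements of $(h_k^{[t]})$ and $((h'_l)^{[t]})$. The norms $\alpha=\|H_t\|$ and $\alpha'=\|H'_t\|$ do not depend on $t$. They are norms of $n^2\times n$ Gaussian matrices, so $\mom\alpha,\mom{\alpha'}\le Cn$.

Let $s\ne t$. If $H_t$ is a column, then $H_s^\top H_t=\sum_k(h_k^\top)^{[s]}h_k^{[t]}$ has norm $\|Q(h)\|$. If it is a row, then $H_sH_t^\top$ has that norm. Expanding $N^\top N$ in the first case and $NN^\top$ in the second, we obtain
\[
\|N\|^2\le(\alpha')^2\bigl(\alpha^2/m+\|Q(h)\|\bigr).
\]
Independence and~\eqref{eq:Q} now give $\mom N\le Cn(n/\sqrt m+n^{3/4})\le Cn^2/\sqrt m$. Hence $\mom{\wick\Phi}\le Cn^3/\sqrt m$, which proves the first assertion.

Finally, $n^3K_m(\rho-\Sigma)$ is the sum of those terms $\wick{\Phi_\pi}$ for which $\pi$ contains neither $12$ nor $34$. All of them were bounded above, so $\mom{K_m(\rho-\Sigma)}\le C/\sqrt m$. Take $m=\lfloor\sqrt n\rfloor$ and apply Proposition~\ref{prop:retain}(a) with $P=I$.
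\end{proof}

\section{Chiseling the square}\label{sec:square}

\subsection{The basic algorithm}
Algorithm~\ref{alg:span} finds a bounded number of matrices on each mode that account for nearly all of $\Sigma$. Its analysis is an energy increment argument in the manner of Frieze and Kannan~\cite{FK}.

\begin{algo}[extracting matrices from the square]\label{alg:span}\leavevmode

\noindent\textbf{Require:} a tensor $\Gamma$, and $0<\varepsilon<1$.

\noindent\textbf{Ensure:} subspaces $\mathcal E_1,\mathcal E_2,\mathcal E_3$ of $\M$.
\begin{enumerate}
\item Put $\eta=\varepsilon^2/8$. Choose $m=O(\eta^{-2})$ so that the first bound in Theorem~\ref{thm:lift} is at most $\eta/2e$. Set $\mathcal E_1=0$.
\item Let $P$ be the orthogonal projection onto $\mathcal E_1^\perp$. If $\|(P\otimes I)K_m(\rho)\|\le3\eta$, go to Line 4.
\item Reshape a top left unit singular vector of $(P\otimes I)K_m(\rho)$ as a matrix $\Psi$, with rows indexed by the first factor $\M$. Adjoin to $\mathcal E_1$ the eigenvectors of $\tau=\Psi\Psi^\top$ with eigenvalue at least $2\eta^2$. Go to Line 2.
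\item Obtain $\mathcal E_2$ and $\mathcal E_3$ in the same way, after permuting the modes cyclically.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:span}
Let $\Gamma$ be a centered Gaussian tensor with admissible covariance $\Sigma$, and let $n\ge C\varepsilon^{-8}$. With probability at least $1-3e^{-n}$, Algorithm~\ref{alg:span} takes time $n^{O(\varepsilon^{-4})}$ and returns spaces of dimension $O(\varepsilon^{-8})$ such that
\[
|\Sigma(X_1,X_2,X_3)|\le\varepsilon\,|X_1||X_2||X_3|
\quad\text{whenever }X_a\perp\mathcal E_a\text{ for some }a .
\]
\end{thm}

\begin{proof}
We use only the inequality $\|K_m(\rho)-K_m(\Sigma)\|\le\eta$, for each cyclic order of the modes. Let $G$ be the operator of Proposition~\ref{prop:retain}(b) for $F=\Sigma$, so that $\tr G\le1$.

The singular vector $\psi$ in Line 3 satisfies $\|K_m(\Sigma)^\top\psi\|\ge2\eta$, and hence $\tr(\tau G)\ge4\eta^2$. Eigenvalues of $\tau$ below $2\eta^2$ contribute at most $2\eta^2$ to this trace. The operator $\tau$ has trace one and image in $\mathcal E_1^\perp$. So at most $1/(2\eta^2)$ vectors are adjoined, and $\tr(PG)$ drops by at least $2\eta^2$. There are therefore at most $1/(2\eta^2)$ rounds.

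On exit $\|(P\otimes I)K_m(\Sigma)\|\le4\eta=\varepsilon^2/2$, and Proposition~\ref{prop:retain}(a) gives the conclusion. The running time follows because the lift has $n^2(2n^2)^m$ rows.
\end{proof}

\subsection{Typical samples}
To pass from these spaces to decompositions we need a few uniform estimates. We call the pair $(\rho,\Sigma)$ \emph{typical} when they hold.

\begin{lem}\label{lem:typ}
Fix $\varepsilon$ and a subspace $\mathcal T\subseteq\M$ of bounded dimension. With probability $1-O(e^{-n})$, the following hold for each cyclic order of the modes.
\begin{enumerate}
\item[(a)] $\|K_m(\rho)-K_m(\Sigma)\|\le\eta$, with $m,\eta$ as in Algorithm~\ref{alg:span}.
\item[(b)] $\|\rho-\Sigma\|_\square\le Cn^{-1/8}$.
\item[(c)] $|(\rho-\Sigma)(\cdot,Y,Z)|\le Cn^{-1/2}\|Y\|\|Z\|$ for all $Y,Z\in\M$.
\item[(d)] $\|\rho(\cdot,Y,Z)\|\le C|Y||Z|$ for all $Y,Z\in\M$.
\item[(e)] $\|(\rho-\Sigma)(\cdot,Y,Z)\|\le Cn^{-1/2}\|Y\|\|Z\|$ for all $Y,Z\in\mathcal T$.
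\end{enumerate}
\end{lem}

\begin{proof}
Theorem~\ref{thm:lift} gives (b), and gives (a) even with $\eta/2$ in place of $\eta$.

The unit ball of a $d$-dimensional normed space has a $\frac18$-net of size at most $17^d$. The norm of a multilinear form in at most four arguments is at most twice its maximum on such nets. Since $\Sigma\preceq I$, the Hanson--Wright inequality~\cite{RV} gives
\[
\Pr\bigl(|\Gamma^\top M\Gamma-\E\,\Gamma^\top M\Gamma|>s\bigr)
\le2\exp\bigl(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\bigr).
\]
We apply this with $s=Cn^{-1/2}$ and $\|Y\|,\|Z\|\le1$.

For (c), take $M=n^{-3}X\otimes Y\otimes Z$ with $|X|\le1$. Then $\|M\|_F\le n^{-3/2}$ and $\|M\|\le n^{-5/2}$, which permits a union bound over $e^{O(n^2)}$ net points. For (e), take $M=n^{-2}uv^\top\otimes Y\otimes Z$ with $u,v$ in the unit ball of $\R^n$. Then $\|M\|_F\le n^{-1}$ and $\|M\|\le n^{-2}$, and there are $e^{O(n)}$ net points.

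For (d), write $\Gamma(u)$ for the contraction with $u$ in the first mode. The Gaussian tail bound and the same nets give
\begin{equation}\label{eq:inj}
\|\Gamma(u)\|\le C\sqrt n\quad\text{for every unit vector }u .
\end{equation}
Thus $u^\top\rho(\cdot,Y,Z)v=n^{-2}\tr\bigl(Y^\top\Gamma(u)Z\,\Gamma(v)^\top\bigr)\le C|Y||Z|$ for unit $u,v$.
\end{proof}

\section{Block decompositions}\label{sec:block}

\subsection{The square reveals the summands}
We return to the model of Section~\ref{sec:profiles}. The constants $\varepsilon$ and $c_0$ below depend only on $\gamma$, and are chosen in the proof. Each line is carried out for all three modes.

\begin{algo}[recovering block decompositions]\label{alg:block}\leavevmode

\noindent\textbf{Require:} a tensor $\Gamma$, and $\gamma>0$.

\noindent\textbf{Ensure:} complementary projections $\hat E_{ai}$ on each mode, and an array $\hat w$.
\begin{enumerate}
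\item Run Algorithm~\ref{alg:span}. Let $\mathcal L_a$ be an orthonormal basis of $\mathcal E_a$.
\item Three times over, replace $\mathcal L_1$ by the list of symmetric parts of the matrices $\rho(\cdot,Y,Z)$, for $Y\in\mathcal L_2$ and $Z\in\mathcal L_3$. Update the three lists simultaneously.
\item Write $\mathcal L_1=(\hat M_1,\dots,\hat M_L)$, and put $\hat M_0=\rho(\cdot,I,I)$. For $n$ uniformly random unit vectors $x\in\R^L$, form $\hat M_0^{-1/2}(\sum_sx_s\hat M_s)\hat M_0^{-1/2}$. Keep one with the most gaps of length at least $2c_0$ between consecutive eigenvalues.
\item Cut its spectrum at those gaps, obtaining spectral projections $\hat\Pi_i$. Put $\hat E_{1i}=\hat M_0^{-1/2}\hat\Pi_i\hat M_0^{1/2}$.
\item Put $\hat w(i,j,k)=\rho(\hat E_{1i}\hat E_{1i}^\top,\hat E_{2j}\hat E_{2j}^\top,\hat E_{3k}\hat E_{3k}^\top)$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:block}
Suppose the model is $\gamma$-regular, with $\|A_a\|\le1$ and $\|A_a^{-1}\|\le1/\gamma$. With probability at least $1-e^{-cn}$, Algorithm~\ref{alg:block} takes time $n^{C}$ and returns $k_a$ projections on mode $a$. After relabeling,
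\begin{align*}
\|A_a\hat E_{ai}A_a^{-1}-D_{ai}\|&\le Cn^{-1/2},\\
|\hat w(i,j,k)-s_{1i}s_{2j}s_{3k}\,w(i,j,k)|&\le Cn^{-1/2},
\end{align*}
for some scalars $s_{ai}\in[c,C]$. The constants depend only on $\gamma$.
\end{thm}

The scalars $s_{ai}$ are unavoidable, since they can be absorbed into the $A_a$.

\begin{proof}
We use only that $(\rho,\Sigma)$ is typical, with $\mathcal T$ containing $I$ and every $B_{ai}$.

\emph{The initial lists.} The map $T_af=\sum_if(i)B_{ai}$ satisfies $c\|f\|\le|T_af|\le\|T_af\|\le\|f\|$. Let $\mathcal B_a$ be the image under $T_a$ of the span of the mode-$a$ fibers of $w$. Then $\Sigma\in\mathcal B_1\otimes\mathcal B_2\otimes\mathcal B_3$. By~\eqref{eq:cov} and regularity, the mode-$a$ flattening of $\Sigma$ has image $\mathcal B_a$, and its nonzero singular values are at least $c$. Since $\dim\mathcal B_a\le1/\gamma$, there is $\theta=\theta(\gamma)>0$ such that
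\begin{equation}\label{eq:theta}
\max_{|Y|=|Z|=1}\Sigma(B,Y,Z)\ge\theta|B|\qquad(B\in\mathcal B_1),
\end{equation}
and likewise in the other modes. Take $\varepsilon=\theta/2$. By Theorem~\ref{thm:span} and $\|\Sigma\|_\square\le1$, each $B\in\mathcal B_a$ has a projection onto $\mathcal E_a$ of norm at least $\theta|B|/2$.

Say that a list $\mathcal L_a$ \emph{sees} $\mathcal B_a$ if it has $O(1)$ members, each with $|X|=O(1)$, and $\max_{X\in\mathcal L_a}|\langle X,B\rangle|\ge c|B|$ for all $B\in\mathcal B_a$. We have shown that the lists in Line 1 have this property.

\emph{Improving the lists.} Each round of Line 2 preserves the property, with new constants. Indeed, for $B\in\mathcal B_1$ the element $\Sigma(B,\cdot,\cdot)$ of $\mathcal B_2\otimes\mathcal B_3$ has norm at least $\theta|B|$. The evaluation maps $\mathcal B_a\to\R^{\mathcal L_a}$ are bounded below, and hence so is their tensor product. Thus $|\Sigma(B,Y,Z)|\ge c|B|$ for some $Y\in\mathcal L_2$ and $Z\in\mathcal L_3$. By Lemma~\ref{lem:typ}(b), the same holds for $\rho$.

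The three rounds improve the lists as follows. After the first, all members have bounded operator norm, by (d). After the second, they are within $O(n^{-1/2})$ of $\mathcal B_a$ in the norm $|\cdot|$, by (c). In the third, replace $Y,Z$ by their nearest points in $\mathcal B_2,\mathcal B_3$ using (d), and then replace $\rho$ by $\Sigma$ using (e). We obtain
\[
\|\hat M_s-M_s\|\le Cn^{-1/2},\qquad M_s=T_1f_s\in\mathcal B_1 .
\]
The list $(M_1,\dots,M_L)$ also sees $\mathcal B_1$. Hence each fiber $w(\cdot,j,k)$ is a combination of $f_1,\dots,f_L$ with bounded coefficients.

\emph{Separating the blocks.} By (e), $\hat M_0$ is within $O(n^{-1/2})$ of $M_0=\Sigma(\cdot,I,I)=T_1f_0$. No slice of $w$ is zero, so $c\le f_0(i)\le C$. We have
\[
M_0^{-1}M_s=\sum_i\frac{f_s(i)}{f_0(i)}\,E_{1i}.
\]
For $i\ne i'$, the angle condition gives $(j,k)$ such that $w(i,j,k)/f_0(i)$ and $w(i',j,k)/f_0(i')$ differ by at least $c$. It follows that $f_s(i)/f_0(i)$ and $f_s(i')/f_0(i')$ differ by at least $c$ for some $s$.

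For a small enough $c_0$, the $k_1$ numbers $\sum_sx_sf_s(i)/f_0(i)$ are therefore pairwise $3c_0$ apart with probability at least $\frac12$. They are the eigenvalues of the matrix in Line 3 with the hats removed. By Weyl's inequality, every trial has at most $k_1-1$ long gaps, and with probability at least $1-2^{-n}$ some trial has that many. In the trial we keep, the $k_1$ numbers are then pairwise $c_0$ apart. Perturbation of isolated spectral projections gives $\|\hat E_{1i}-E_{1i}\|\le Cn^{-1/2}$.

Finally, $\langle B_{ai'},E_{ai}E_{ai}^\top\rangle$ is zero for $i'\ne i$, and equals $s_{ai}:=\tr(B_{ai})/n$ for $i'=i$. The estimate for $\hat w$ follows from~\eqref{eq:cov} and (c).
\end{proof}

\subsection{Exact zeros give exact patterns}

\begin{thm}\label{thm:exact}
Assume the hypotheses of Theorem~\ref{thm:block}, and let $\Delta$ be the support of $w$. With probability at least $1-e^{-cn}$ we can find $\Delta$, up to relabeling, in time $n^C$. For any $t\ge1$, in time $tn^C$ we can also find decompositions whose projections are within $2^{-t}$ in operator norm of those of decompositions that exhibit $\Delta$ exactly and have summands of dimensions $|I_{ai}|$.
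\end{thm}

\begin{proof}
The set $\Delta$ consists of the triples with $\hat w>n^{-1/4}$. In each mode write $i'\preceq i$ if slice $i'$ of $\Delta$ is contained in slice $i$. Replacing one coordinate at a time shows that
\begin{equation}\label{eq:order}
(i',j',k')\in\Delta,\quad i'\preceq i,\ j'\preceq j,\ k'\preceq k
\quad\Longrightarrow\quad(i,j,k)\in\Delta .
\end{equation}
Let $P_{ai}$ be the orthogonal projection onto $V_{ai}=\bigoplus_{i'\preceq i}U_{ai'}$, and include these matrices in $\mathcal T$. By~\eqref{eq:order}, $\Gamma$ vanishes on $V_{1i}\times V_{2j}\times V_{3k}$ whenever $(i,j,k)\notin\Delta$. Also $B_{ai'}P_{ai}=0$ unless $i'\preceq i$.

Theorem~\ref{thm:block} supplies orthogonal projections $\hat P_{ai}$ of the correct ranks, with $\delta:=\max|\hat P_{ai}-P_{ai}|\le Cn^{-1/2}$. Form the positive semidefinite matrix
\[
H=\sum_{(j,k):\,(i,j,k)\notin\Delta}\rho(\cdot,\hat P_{2j},\hat P_{3k}),
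\]
and let $P'$ project onto its lowest $\dim V_{1i}$ eigenvectors. We claim that $|P'-P_{1i}|\le\delta/2$.

By Lemma~\ref{lem:typ}(d,e), $H$ is within $O(n^{-1/2})$ in operator norm of $\sum\Sigma(\cdot,P_{2j},P_{3k})=T_1f$. If $i'\preceq i$, then $f(i')=0$ by~\eqref{eq:order}. Otherwise some $(j,k)$ in the sum has $(i',j,k)\in\Delta$, and $f(i')\ge c$. Thus all but the lowest $\dim V_{1i}$ eigenvalues of $H$ are at least $c$, and
\[
|P'-P_{1i}|=\sqrt2\,|(I-P')P_{1i}|\le C|HP_{1i}|.
\]

Split $\rho=(\rho-\Sigma)+\Sigma$ in $HP_{1i}$. For each $(j,k)$ in the sum, both $\rho(\cdot,P_{2j},P_{3k})P_{1i}$ and its mean vanish. So the first part has norm at most $Cn^{-1/8}\delta$, by (b). The second part is a sum of terms
\[
w(i',j',k')\,\langle B_{2j'},\hat P_{2j}\rangle\,\langle B_{3k'},\hat P_{3k}\rangle\,B_{1i'}P_{1i}
\]
with $(i',j',k')\in\Delta$ and $i'\preceq i$. By~\eqref{eq:order}, either $j'\not\preceq j$ or $k'\not\preceq k$. In the first case $B_{2j'}P_{2j}=0$, so
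\[
\langle B_{2j'},\hat P_{2j}\rangle=\langle B_{2j'},(\hat P_{2j}-P_{2j})^2\rangle\le\delta^2 ,
\]
and the second case is the same. Hence $|HP_{1i}|\le C\delta(n^{-1/8}+\delta)$, proving the claim.

Update all the projections in this way, and repeat $t+O(\log n)$ times. If $\hat U_{ai}$ is the image of $\hat E_{ai}$, then $P_{ai}\hat U_{ai}$ lies in $V_{ai}$ and is within $O(n^{-1/2})$ of $U_{ai}$. These spaces therefore form well conditioned decompositions that exhibit $\Delta$. Return the spaces $\hat P_{ai}\hat U_{ai}$.
\end{proof}

\subsection{Arbitrary basis changes}
When noise is present we can remove all assumptions on the $A_a$. We first scale the tensor by the alternating algorithm, using the determinant potential as in~\cite{BGOWW}. This scaling depends on the sample, so the scaled tensor need not be Gaussian. We show that it is nevertheless typical.

\begin{thm}\label{thm:GL}
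Suppose the model is $\gamma$-regular and $w$ has no zero values. Let the $A_a$ be arbitrary invertible matrices, with condition numbers at most $\kappa$. Given $\Gamma$ and $\gamma$, with probability at least $1-e^{-cn}$ we can compute in time $n^C\log(2\kappa)$ projections $\hat E_{ai}$ and an array $\hat w$ satisfying the bounds of Theorem~\ref{thm:block}. The constants depend only on $\gamma$.
\end{thm}

\begin{proof}
Normalize $\Gamma$ so that $\rho(I,I,I)=1$. While some marginal, say $M=\rho(\cdot,I,I)$, has $\|M-I\|>n^{-1/2}$, change basis in that mode by $M^{-1/2}$. This preserves the normalization. Let $A_a$ now denote the accumulated basis changes, and put $W_a=A_aA_a^\top$. Write $\rho_S$ and $\Sigma_S$ for the square and covariance of $S$. We assume~\eqref{eq:inj} and Lemma~\ref{lem:typ} for $S$, with $\mathcal T$ spanned by the $D_{ai}$.

\emph{The scaling stops.} Let $\lambda_a(1)\ge\dots\ge\lambda_a(n)$ be the eigenvalues of $W_a$, and write $S$ in the corresponding orthonormal eigenbases. The weights $n^{-3}\lambda_1(i)\lambda_2(j)\lambda_3(k)S_{ijk}^2$ sum to one. For a small constant $\beta$, put
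\[
r=\lfloor\beta n\rfloor,\qquad p_a=\lambda_a(r),\qquad q_a=\lambda_a(n-3r).
\]
Since $\Sigma_S\succeq\gamma I$, Lemma~\ref{lem:typ}(b) gives $\sum_{i,j,k\le r}S_{ijk}^2\ge cn^3$. By (e), every slice of $S$ has squared Frobenius norm between $\gamma n^2/2$ and $2n^2$. By~\eqref{eq:inj}, deleting $3r$ rows and $3r$ columns removes at most $Crn$ from this, and we choose $\beta$ so that $Crn\le\gamma n^2/4$. If $\mu_a\le1$ is the weight of the first slice in mode $a$, it follows that
\begin{equation}\label{eq:quant}
p_1p_2p_3\le C,\qquad \lambda_a(1)\prod_{b\ne a}q_b\le Cn\mu_a .
\end{equation}
Now $\log\det W_a\le r\log\lambda_a(1)+(n-3r)\log p_a+2r\log q_a$. Summing over $a$ and using~\eqref{eq:quant}, the potential $\sum_a\log\det W_a$ is at most $Cn\log n$.

Initially the potential is at least $-Cn\log(2\kappa)$, since $1\le2\prod_a\|W_a\|$. As $\tr M=n$, each step increases it by $-\log\det M=\tr(M-I-\log M)\ge c/n$. The scaling therefore stops within $Cn^2\log(n\kappa)$ steps.

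\emph{The result is well conditioned.} At the end every slice has weight within $n^{-3/2}$ of $1/n$. The entries with $i>n-3r$ and $j,k>r$ then have total weight at least $r/2n$, so $q_1p_2p_3\ge c$. The same holds in the other modes. With~\eqref{eq:quant}, this gives $q_a\asymp p_a$ and $p_1p_2p_3\asymp1$. Multiply the $A_a$ by scalars of product one so that each $p_a\asymp1$. Then~\eqref{eq:quant} gives $\lambda_a(1)\le C$, and the weight of the last slice gives $\lambda_a(n)\ge c$.

\emph{The result is nearly scalar on blocks.} The first marginal is $A_1^\top\rho_S(\cdot,W_2,W_3)A_1$, so
\[
\|W_1^{-1}-\rho_S(\cdot,W_2,W_3)\|\le Cn^{-1/2}.
\]
Put $\bar W_1=\Sigma_S(\cdot,W_2,W_3)^{-1}$, and define $\bar W_2,\bar W_3$ likewise. These are combinations of the $D_{ai}$ with coefficients in $[c,C]$. By (c), $|W_a-\bar W_a|\le Cn^{-1/2}$. Substituting this in the last display and using (d) and (e), we get $\|W_a-\bar W_a\|\le Cn^{-1/2}$. Round the coefficients to multiples of $1/n$. Then $\bar W$ belongs to a fixed set of size $n^C$, and
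\[
A_a=\bar W_a^{1/2}L_aO_a,\qquad \|L_a-I\|\le Cn^{-1/2},\qquad O_a\text{ orthogonal}.
\]

\emph{The result is typical.} Multiply the $A_a$ by a constant depending on $\gamma$, so that all candidates have $\|\bar W_a\|\le1$. By a union bound over the candidates, the square $\bar\rho$ of $\bar\Gamma=S^{\bar W^{1/2}}$ is typical for the corresponding covariance $\bar\Sigma$, with $\eta/2$ in (a). Typicality is preserved when both members of a pair, and $\mathcal T$, are rotated. It thus suffices to show that $(\rho',\bar\Sigma)$ is typical, where $\rho'$ is the square of $\Gamma'=\bar\Gamma^L$.

By (d) for $\bar\rho$, we have $\|(\rho'-\bar\rho)(\cdot,Y,Z)\|\le Cn^{-1/2}|Y||Z|$ for all $Y,Z$. This proves (b)--(e). For (a), put $Z=L_3L_3^\top-I$, so that $\|Z\|_F\le C$ and
\[
Q(\Gamma')=(L_1\otimes L_2)^\top\Bigl(Q(\bar\Gamma)+\sum_{k,l}Z_{kl}\,\bar\Gamma_k\otimes\bar\Gamma_l^\top\Bigr)(L_2\otimes L_1).
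\]
For each fixed candidate $\bar W$, we bound the sum uniformly over $\|Z\|_F\le C$. Its mean has norm at most $Cn$, by~\eqref{eq:block}. Lemma~\ref{lem:dec} bounds the supremum of its centered part, in the norm $\mom{\cdot}$, by that of $Cn^{3/2}\|g{g'}^\top\|_\square$, for independent standard Gaussian tensors $g,g'$. Now $g{g'}^\top$ is a subarray of the centered square of a standard Gaussian tensor of side $2n$. So Theorem~\ref{thm:lift} bounds this quantity by $Cn^{11/8}$.

Using~\eqref{eq:Q} and another union bound, we find $\|Q(\bar\Gamma)\|\le Cn^{3/2}$ and $\|Q(\Gamma')-Q(\bar\Gamma)\|\le Cn^{11/8}$. The lift of a square is an average of $m$ reorderings of $n^{-3}Q\otimes Q\otimes J\otimes I$. Hence $\|K_m(\rho')-K_m(\bar\rho)\|\le Cn^{-1/8}$, which proves (a).

The proof of Theorem~\ref{thm:block} now applies to the scaled tensor, with a smaller $\gamma$. Undoing the scaling leaves $A_a\hat E_{ai}A_a^{-1}$ unchanged.
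\end{proof}

\section{Continuous decompositions}\label{sec:cont}

Now let every part $I_{ai}$ be a singleton, so that $w$ is an arbitrary array in $[0,1]^{n\times n\times n}$. Given orthogonal decompositions of the modes, let $\hat\Sigma$ be the operator that acts on each block by the mean square of the entries of $\Gamma$ in that block.

\begin{thm}\label{thm:cont}
Let $w\in[0,1]^{n\times n\times n}$ be arbitrary, let the $A_a$ be orthogonal, and fix $0<\varepsilon<1$. With probability $1-o(1)$, uniformly in $w$, we can compute in time $n^{O(\varepsilon^{-4})}$ orthogonal decompositions into $O_\varepsilon(1)$ summands such that $\|\Sigma-\hat\Sigma\|_\square\le10\varepsilon$.
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg:span}. As $Y,Z$ range over orthonormal bases of $\mathcal E_2,\mathcal E_3$, list the matrices $\Sigma(\cdot,Y,Z)$ as $M_1,\dots,M_L$. They are diagonal in the hidden basis, so they commute. By Cauchy--Schwarz, $\|M_s\|\le1$. Let $\hat M_s$ be the symmetric part of the corresponding $\rho(\cdot,Y,Z)$. Then $|\hat M_s-M_s|=o(1)$ by Theorem~\ref{thm:lift}. In this proof, $o(1)$ is meant in probability.

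We diagonalize the $\hat M_s$ approximately and simultaneously; compare~\cite{FKa}. For an orthogonal decomposition of $U_1$, let $\mathcal P$ be the map on $\M$ that deletes the off-diagonal blocks. We start with the trivial decomposition, and maintain the property that $|\mathcal PM_r-M_r|=o(1)$ for every $r$.

At step $s$ put $H=\mathcal P\hat M_s$, so that $|H-M_s|=o(1)$. Take a uniformly shifted grid of mesh $\delta=\varepsilon/\sqrt{L+1}$, and cut $\R$ at the grid points in $[-1,1]$. Refine the decomposition by the resulting spectral projections of $H$, which commute with the current projections. Let $\mathcal P'$ delete the off-diagonal blocks for these spectral projections. Two eigenvalues $\lambda,\mu$ are separated with probability at most $|\lambda-\mu|/\delta$. Writing $M_r$ in an eigenbasis of $H$, and averaging over the shift, we get
\[
\E\,|M_r-\mathcal P'M_r|^2\le\delta^{-1}|M_r|\,|HM_r-M_rH|\le2\delta^{-1}|H-M_s|=o(1).
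\]
So the property persists for $\mathcal P'\mathcal P$. After $L$ steps there are at most $(2/\delta+2)^L$ summands. Let $\mathcal A_1$ be the span of their orthogonal projections.

Clipping the spectrum of $H$ to $[-1,1]$ does not increase $|H-M_s|$. Each $M_s$ is therefore within $\delta+o(1)$ of $\mathcal A_1$. Let $X,Y,Z$ have norm one, with $X\perp\mathcal A_1$. Projecting $Y$ and $Z$ onto $\mathcal E_2$ and $\mathcal E_3$ gives
\[
|\Sigma(X,Y,Z)|\le2\varepsilon+\Bigl(\sum_s\langle X,M_s\rangle^2\Bigr)^{1/2}\le3\varepsilon+o(1).
\]
Treat the other modes in the same way, and let $\Sigma'$ be the orthogonal projection of $\Sigma$ onto $\mathcal A_1\otimes\mathcal A_2\otimes\mathcal A_3$. Then $\|\Sigma-\Sigma'\|_\square\le9\varepsilon+o(1)$. The projection of $\rho$ onto the same space is $\hat\Sigma$. That space has bounded dimension, so $|\hat\Sigma-\Sigma'|\le C\|\rho-\Sigma\|_\square=o(1)$.
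\end{proof}

Let $\Omega\subseteq[0,1]^3$, and consider the profile
\[
w(i,j,k)=\frac{1_\Omega(i/n,j/n,k/n)+\sigma^2}{1+\sigma^2}.
\]
Let $\Pi$ be the orthogonal projection onto the tensors that are supported on $\Omega$ in the hidden bases. It records the pattern together with those bases, but not the order of the basis vectors, which cannot be identified.

\begin{coro}\label{cor:region}
Fix a Jordan measurable $\Omega$, a noise level $\sigma\ge0$, and $\zeta>0$. Let the $A_a$ be orthogonal. With probability $1-o(1)$ we can compute in polynomial time orthogonal decompositions into boundedly many summands, and a pattern $\hat\Delta$, such that the projection $\hat\Pi$ onto the tensors with that pattern satisfies $|\hat\Pi-\Pi|\le\zeta$.
\end{coro}

\begin{proof}
Given $\xi>0$, Jordan measurability provides $r$, independent of $n$, and a profile with $r$ parts per mode whose covariance $\Sigma_0$ satisfies $|\Sigma-\Sigma_0|\le\xi$ for large $n$. The tensor $\Sigma_0$ is a combination of $r^3$ orthonormal product tensors, and $|\Sigma_0|\le1$. With $\Sigma'$ as in the last proof,
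\[
|\Sigma-\Sigma'|^2=\langle\Sigma,\Sigma-\Sigma'\rangle
\le\xi+r^{3/2}\|\Sigma-\Sigma'\|_\square\le\xi+10r^{3/2}\varepsilon .
\]
Choose $\xi$ and then $\varepsilon$ so small that $H=(1+\sigma^2)\hat\Sigma-\sigma^2I$ satisfies $|H-\Pi|\le\zeta/2$. Let $\hat\Delta$ consist of the blocks on which $H$ exceeds $\frac12$. Then $\hat\Pi$ is a nearest orthogonal projection to $H$, so $|\hat\Pi-\Pi|\le2|H-\Pi|\le\zeta$.
\end{proof}

\section{The cost of noise}\label{sec:cost}

Consider Example~\ref{ex:latin} with $k=2$, $n$ even and $\sigma\ge1$. Its covariance is
\[
\Sigma=\frac{I+\lambda R_1\otimes R_2\otimes R_3}{1+\lambda},\qquad\lambda=\frac1{1+2\sigma^2},
\]
where the $R_a$ are symmetric orthogonal matrices of trace zero. Here~\eqref{eq:theta} holds with $\theta=\lambda/4$, so Algorithm~\ref{alg:block} can be run at level $m=O(\sigma^8)$. The same scale appears in the low-degree method~\cite{KWB}. The next statement concerns polynomial tests only, and is not a lower bound on running time.

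\begin{prop}
Let $\mathbb P$ be the law of this tensor for independent Haar orthogonal $A_a$, and let $\mathbb Q=N(0,I/(1+\lambda))$. There is an absolute $c>0$ such that, for fixed $\sigma\ge1$ and large $n$, every polynomial $f$ of degree at most $c\sigma^8$ satisfies $|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le(\operatorname{Var}_{\mathbb Q}f)^{1/2}$.
\end{prop}

\begin{proof}
It suffices to show that the projection of $d\mathbb P/d\mathbb Q$ onto these polynomials has squared norm at most $2$ in $L^2(\mathbb Q)$. By convexity and rotation invariance, we may instead take
$R_a=\left[\begin{smallmatrix}0&O_a\\O_a^\top&0\end{smallmatrix}\right]$,
with $O_a$ Haar distributed in $O(n/2)$.

For two values $R,R'$ of $R_1\otimes R_2\otimes R_3$, the likelihood ratios have inner product
\[
\det(I-\lambda^2RR')^{-1/2}=\exp\Bigl(\sum_{r\ge1}\frac{4\lambda^{2r}}r\prod_a\tr V_a^r\Bigr),
\qquad V_a=O_a{O'_a}^\top .
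\]
The Hermite components of odd degree vanish, and those of degree $2d$ contribute the term in $\lambda^{2d}$. By~\cite{DS}, the joint moments of the $\tr V_a^r$ converge to those of independent Gaussians $\xi_r$ with variance $r$ and mean $0$ or $1$. Thus the expected coefficient of $\lambda^{2d}$ tends to
\[
\sum_{j_1+2j_2+\cdots=d}\ \prod_r\frac{(4/r)^{j_r}}{j_r!}\bigl(\E\,\xi_r^{j_r}\bigr)^3 .
\]
Since $|\E\,\xi_r^j|\le(4rj)^{j/2}$ and $j!\ge(j/e)^j$, the factor for $r$ is at most $(32e\sqrt d)^{j_r}$. There are at most $2^d$ terms, so the sum is at most $(64e\sqrt d)^d$. For $2d\le c\sigma^8$ with $c$ small, the limiting contribution of degree $2d$ is at most $2^{-d}$. These finitely many contributions sum to less than $2$.
\end{proof}

\section{Summary}

For Gaussian 3-tensors, every regular pattern with boundedly many blocks of linear size can be recovered in polynomial time, whether or not it is defined by a chisel. Any fixed level of noise is allowed. The basis changes may be arbitrary when noise is present, and are assumed well conditioned when it is absent. Under orthogonal basis changes, every Jordan measurable pattern can be recovered to any fixed accuracy. We have not treated higher valence, non-Gaussian entries, or ill conditioned basis changes of noiseless tensors.

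\end{document}
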